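# Label-Optimal Multi-Objective Learning via Multi-Teacher Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that balances several tasks may need far more capacity than any single task does, and one would like to pay for this capacity with unlabeled data. Wegel, So, Park and Yang (2025) showed that this is possible for Bregman losses and impossible for the zero-one loss. They left open exactly which losses allow it. We settle the question for all continuous losses on compact label and action spaces.

(i) We introduce the *teacher ambiguity* $\omega$, a modulus that measures what an optimal prediction leaves undetermined about the cost of other predictions. (ii) With $n$ labeled and $N$ unlabeled examples per task, teacher classes of size $2^{d_{\mathcal H}}$ and a student class of size $2^d$, we show that the minimax error is
$$B\sqrt{d_{\mathcal H}/n}+\omega\big(\sqrt{d/n}\big)+\sqrt{d/(n+N)}$$
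up to absolute constants. Here each root is capped at one, and $B\le2$ measures the sensitivity of the loss to the label. A corrected form of multi-teacher distillation attains this rate. (iii) We deduce that unlabeled data saves an unbounded factor of labels exactly when the loss is a Bregman divergence in some feature of the label. We also characterize the losses for which improper learners can avoid paying for the student class in labels.

## 1 Introduction

Multi-task models are often built by training one specialist per task and then combining the specialists. Dalili and Mahdavi (2025) treat this combination as multi-teacher distillation on unlabeled inputs. They bound the risk of the merged student by a student–teacher fit, which needs no labels, and a teacher error, which does not involve the student. They also examine how combining models departs from training on combined data.

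We apply this idea to a problem they do not consider: the label complexity of semi-supervised multi-objective learning, as formulated by Wegel et al. (2025). Each task has an optimal predictor in a small class $\mathcal H_t$, and the learner must find the best trade-offs between tasks in a large class $\mathcal G$. For regular Bregman losses, Wegel et al. prove that only the unlabeled sample needs to grow with $\mathcal G$. For the zero-one loss, they prove that the labeled sample must grow with $\mathcal G$, even if the optimal predictors and the input distributions are known. They observe that the hinge and absolute losses face the same difficulty, and they leave the exact boundary open.

When tasks conflict, no student fits all teachers. An upper bound on the risk is then insufficient, because the learner must compare students that are all imperfect. We therefore develop a two-sided version of the distillation argument for an arbitrary loss. Our contributions are:

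- **The minimax rate for every loss.** Theorems 1 and 2 match up to constants that do not depend on the loss. They require no convexity or smoothness.
- **The exact boundary.** Either the loss is generalized Bregman and the label complexity is independent of $\mathcal G$, or unlabeled data saves only a constant factor, whose order we determine (Theorem 3 and Corollary 2). Theorem 5 gives the boundary for improper learners.
- **A better rate in the known case.** For Lipschitz Bregman losses and teachers of bounded pseudo-dimension, Theorem 4 reduces the general label bound of Wegel et al. from $\widetilde O(\varepsilon^{-4})$ to $\widetilde O(\varepsilon^{-2})$.

## 2 Related Work

**Multi-objective learning.** Supervised guarantees scale with the complexity of $\mathcal G$ (Cortes et al., 2020; Súkeník and Lampert, 2024). The closest work is Wegel et al. (2025), whose algorithm pseudo-labels with one empirical risk minimizer per task. Besides their general bound, they obtain faster localized rates under additional structural assumptions. Cheng et al. (2026) extend the approach to diffusion models and obtain an $\varepsilon^{-2}$ label bound using the structure of score matching.

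**Merging and distillation.** Distillation fits a student to the predictions of teachers (Hinton et al., 2015). Liu and Ihler (2014) show that merging local estimates by KL minimization loses no information in full exponential families. Dalili and Mahdavi (2025) bound classification risk by KL fit plus teacher error. Our benchmark is the best trade-off in $\mathcal G$, and the loss is arbitrary.

**Moduli of continuity and selection.** Moduli of continuity govern the estimation of linear functionals (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). The duality step in Lemma 2 is the argument of Polyanskiy and Wu (2019), applied to the distributions that share an optimal action. Correcting an unlabeled average by labeled residuals follows Robins et al. (1994) and Angelopoulos et al. (2023). Lemma 3 is a minimum-distance rule in the manner of Yatracos (1985). Related uses of covers and candidate lists appear in Hu et al. (2022) and Hopkins et al. (2022).

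**Characterizations of Bregman losses.** Bregman losses are characterized by eliciting means (Savage, 1971; Banerjee et al., 2005; Abernethy and Frongillo, 2012). Up to a change of variables, they are also characterized by having a bias–variance decomposition (Heskes, 2025). Theorem 3 is an elementary relative of these results, and the new point is its connection to label complexity. Theorem 5 uses a form of the substitution axiom for means (de Finetti, 1931) and a standard envelope argument (Milgrom and Segal, 2002).

## 3 Methodology

The argument has three parts. We first measure what a perfect teacher fails to convey. We then show that this quantity determines the minimax rate. Finally, we identify the losses for which it vanishes. Appendix A lists the standard tools, and Appendix B contains the proofs.

### 3.1 What a teacher leaves undetermined

**Notation and setup.** The label space $\mathcal Y$ and action space $\mathcal A$ are compact metric spaces, possibly finite. A loss is a continuous map $\ell:\mathcal Y\times\mathcal A\to\mathbb R$. We exclude losses that ignore the action. After subtracting a function of $y$ and rescaling, we may assume
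$$\min_a\ell(y,a)=0\quad\text{for all }y,\qquad \max_{y,a}\ell(y,a)=1.$$
Fix $y^\circ,a^+,a^-$ with $\ell(y^\circ,a^+)=0$ and $\ell(y^\circ,a^-)=1$. For a distribution $p$ on $\mathcal Y$, write
$$L_p(a)=\mathbb E_p\,\ell(Y,a),\qquad \Phi(p)=\min_aL_p(a),\qquad r_p(a)=L_p(a)-\Phi(p).$$
An action $b$ is *Bayes* for $p$ if $r_p(b)=0$. Its *cell* is $\mathcal C_b=\{p:r_p(b)=0\}$. In the weak topology, the regret $r_p(a)$ is jointly continuous and each cell is compact and convex. Put
$$\Delta_{a,b}(y)=\ell(y,a)-\ell(y,b),\qquad B=\max_{a,b,y,y'}\big(\Delta_{a,b}(y)-\Delta_{a,b}(y')\big)\le2 .$$
We write $\xi(d,n)=\min\{1,\sqrt{d/n}\}$. The letters $c,C$ denote positive absolute constants.

**Learning problem.** There are $T\ge2$ tasks with a common input space $\mathcal X$ and action space $\mathcal A$. Task $t$ has a normalized loss $\ell_t$ and a distribution $\mathcal D_t$ with conditional label law $p_t(x)$. The excess risk of a measurable $g:\mathcal X\to\mathcal A$ is
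$$\mathcal E_t(g)=\mathbb E_{X\sim\mathcal D_t}\,r_{p_t(X)}(g(X)),$$
computed with $\ell_t$. As in Wegel et al., the learner knows classes $\mathcal H_t\subseteq\mathcal G$. Some $f_t^\star\in\mathcal H_t$ is a Bayes predictor, meaning that $p_t(X)\in\mathcal C_{f_t^\star(X)}$ almost surely. The learner receives $n_t\ge2$ labeled and $N_t\ge0$ unlabeled examples from each task, all independent.

**Trade-offs.** Let $\mathcal S$ consist of the scalarizations $s(v)=\sum_t\alpha_tv_t$ and $s(v)=\max_t\alpha_tv_t$, with $\alpha$ in the simplex. For each $s\in\mathcal S$, a *proper* learner returns some $\hat g_s\in\mathcal G$. With $\mathcal E=(\mathcal E_1,\dots,\mathcal E_T)$, its error is
$$\mathrm{Exc}_s=s(\mathcal E(\hat g_s))-\inf_{g\in\mathcal G}s(\mathcal E(g)).$$

**Teacher ambiguity.** A perfect teacher that predicts $b$ reveals only that the label law lies in $\mathcal C_b$. For two distributions, write $p=\bar p+\nu$ and $p'=\bar p-\nu$, where $\bar p$ is their midpoint. Their Le Cam distance is
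$$D(p,p')=\|d\nu/d\bar p\|_{L^2(\bar p)}\in[0,1].$$

**Definition 1.** The *teacher ambiguity* of $\ell$ at radius $\rho\ge0$ is
$$\omega(\rho)=\sup\{r_p(a)-r_{p'}(a):\ a,b\in\mathcal A,\ \ p,p'\in\mathcal C_b,\ \ D(p,p')\le\rho\}.$$

**Lemma 1.** *The function $\omega$ is nondecreasing. It satisfies $\omega(\rho)\le B\rho$ and $\omega(\theta\rho)\ge\theta\omega(\rho)$ for $\theta\in[0,1]$. Consequently,*
$$\beta:=\lim_{\rho\downarrow0}\frac{\omega(\rho)}\rho=\sup_{\rho>0}\frac{\omega(\rho)}\rho$$
*exists, and $\beta=0$ if and only if $\omega\equiv0$.*

The next lemma splits the regret into a distillation loss and a labeled residual.

**Lemma 2.** *Let $\rho\in(0,1]$ and $w>\omega(\rho)$. There are bounded Borel functions $m:\mathcal A^2\to[0,1]$ and $v:\mathcal A^2\times\mathcal Y\to\mathbb R$ such that, for all $a,b$ and all $p\in\mathcal C_b$,*
$$\big|m(b,a)+\mathbb E_p\,v(b,a,Y)-r_p(a)\big|\le w,\qquad \big(\mathbb E_p\,v(b,a,Y)^2\big)^{1/2}\le\frac{3w}\rho .$$

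The term $m$ compares student and teacher without using a label. Estimating the residual for $2^d$ students from $n$ labels costs about $(w/\rho)\sqrt{d/n}$. This balances the bias $w$ when $\rho=\sqrt{d/n}$.

### 3.2 Multi-objective learning as multi-teacher distillation

Each possible teacher induces an estimate of the whole function $g\mapsto\mathcal E_t(g)$. We choose among these estimates with a few labeled comparisons. Write $\operatorname{osc}(e)=\sup e-\inf e$.

**Lemma 3 (Teacher selection).** *Let $E,e_1,\dots,e_M$ be bounded functions on $\mathcal G$ with $\inf E=0$. For each $(i,j)$, choose $g_{ij},g'_{ij}\in\mathcal G$ so that $\Lambda_{ij}(e):=e(g_{ij})-e(g'_{ij})$ satisfies*
$$\Lambda_{ij}(e_i-e_j)\ge\tfrac12\operatorname{osc}(e_i-e_j).$$
*Suppose that $|Z_{ij}-\Lambda_{ij}(E)|\le\zeta$ for all $i,j$. Let $\hat e$ minimize $\max_{i,j}|\Lambda_{ij}(e)-Z_{ij}|$ over $e\in\{e_1,\dots,e_M\}$, and put $\widehat E=\hat e-\inf\hat e$. Then*
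$$\|\widehat E-E\|_\infty\le10\min_i\|e_i-E\|_\infty+4\zeta .$$

**The procedure.** Suppose that $|\mathcal H_t|\le2^{d_t}$ and $|\mathcal G|\le2^d$, and fix $\delta\in(0,1)$. Put $d'=d+\log(T/\delta)$ and $d_t'=d_t+\log(T/\delta)$. Steps 1–3 are run for each task with its own loss.

1. *Split.* Divide the labeled sample into $S_1$ and $S_2$, of sizes $\lceil n_t/2\rceil$ and $\lfloor n_t/2\rfloor$. Let $U$ consist of the unlabeled inputs and the inputs of $S_1$.

2. *Distill.* Take $m,v$ from Lemma 2 with $\rho=\xi(d',n_t)$ and $w=\omega_t(\rho)+\xi(d',n_t+N_t)$. For each $h\in\mathcal H_t$, form
$$e_h(g)=\operatorname*{avg}_{x\in U}m(h(x),g(x))+\operatorname*{MoM}_{(x,y)\in S_1}v(h(x),g(x),y).$$
Here MoM is the median of means with $\lceil8\log(4T2^d/\delta)\rceil$ blocks. It is set to zero if there are more blocks than examples.

3. *Select.* Apply Lemma 3 to the candidates $e_h$ to obtain $\widehat{\mathcal E}_t$. With $\Delta^x=\Delta_{g_{ij}(x),g'_{ij}(x)}$, use
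$$Z_{ij}=\operatorname*{avg}_{x\in U}\Delta^x(y^\circ)+\operatorname*{avg}_{(x,y)\in S_2}\big(\Delta^x(y)-\Delta^x(y^\circ)\big).$$

4. *Merge.* Return $\hat g_s\in\arg\min_{g\in\mathcal G}s(\widehat{\mathcal E}_1(g),\dots,\widehat{\mathcal E}_T(g))$.

Define
$$\varepsilon_t=\underbrace{B_t\,\xi(d_t,n_t)}_{\text{teacher error}}+\underbrace{\omega_t\big(\xi(d,n_t)\big)}_{\text{teacher ambiguity}}+\underbrace{\xi(d,n_t+N_t)}_{\text{estimating the fit}},$$
and let $\varepsilon_t'$ be the same expression with $d_t',d'$ in place of $d_t,d$.

**Theorem 1 (Upper bound).** *With probability at least $1-\delta$, the procedure satisfies $\mathrm{Exc}_s\le C\,s(\varepsilon_1',\dots,\varepsilon_T')$ simultaneously for all $s\in\mathcal S$.*

**Theorem 2 (Lower bound).** *Fix any losses, any sample sizes, and integers $3\le d_j\le d$ for $j\in[T]$. Fix a task $t$. Let $s$ be either scalarization with weight $1/2$ on $t$ and weight $1/2$ on one other task. There are a finite $\mathcal X$ and classes with $|\mathcal H_j|\le2^{d_j}$ and $|\mathcal G|\le2^d$ such that every proper learner, on some admissible distributions, has*
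$$\Pr(\mathrm{Exc}_s\ge c\,\varepsilon_t)\ge1/7.$$
*With $\omega_t(\xi(d,n_t))$ in place of $\varepsilon_t$, this holds even if the learner is given all Bayes predictors and input distributions.*

For given classes, consider the infimum of all $\varepsilon$ such that some proper learner guarantees $\sup_s\mathrm{Exc}_s\le\varepsilon$ with probability $7/8$ on all admissible distributions. Let $\varepsilon^\star$ be its supremum over input spaces and classes of the given sizes. Theorems 1 and 2, with Lemma 1, determine this quantity.

**Corollary 1.** *For integers $2+\log_2T\le d_t\le d$ and any losses,*
$$c\max_t\varepsilon_t\le\varepsilon^\star\le C\max_t\varepsilon_t.$$

The teacher error does not depend on $\mathcal G$, and unlabeled data removes the cost of estimating the fit. Only the ambiguity forces the labeled sample to grow with the student class.

### 3.3 The losses that save labels

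**Definition 2.** A loss is *generalized Bregman* if there are a Banach space $V$, a continuous map $\psi:\mathcal Y\to V$, and continuous affine functions $(\lambda_a)_{a\in\mathcal A}$ on $V$ such that
$$\ell(y,a)=\varphi(\psi(y))-\lambda_a(\psi(y)),$$
where $\varphi=\sup_a\lambda_a$ is strictly convex on the set of means $\{\mathbb E_p\psi\}$.

An ordinary Bregman divergence is the case where $\psi$ is the identity and $\lambda_a$ is the tangent to $\varphi$ at $a$.

**Theorem 3.** *A loss has $\omega\equiv0$ if and only if it is generalized Bregman. In that case, if $\mathcal A\subseteq\mathbb R^k$ and Bayes actions are unique, one can take $V=\mathbb R^k$.*

**Corollary 2 (Dichotomy).** *In Corollary 1, let the tasks share a loss with $B>0$, and let $d_t=d_{\mathcal H}$. For every $\varepsilon$ below a threshold depending only on the loss, the number of labels per task needed for $\varepsilon^\star\le\varepsilon$ is*
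$$\Theta\Big(\frac d{\varepsilon^2}\Big)\ \text{ without unlabeled data},\qquad \Theta\Big(\frac{B^2d_{\mathcal H}+\beta^2d}{\varepsilon^2}\Big)\ \text{ with unlimited unlabeled data}.$$
*The implied constants are absolute. The ratio of these quantities is unbounded as $d\to\infty$ if and only if the loss is generalized Bregman.*

**Infinite classes.** When $\omega\equiv0$, no residual is needed. Set $m(b,a)=r_p(a)$ for any $p\in\mathcal C_b$, and set $m(b,a)=0$ if the cell is empty. Let $\mathcal N_t(\eta)$ be the largest $\eta$-covering number of $\mathcal H_t$, over finite samples $U$, in the pseudometric
$$\operatorname*{avg}_{x\in U}\ \sup_a\big|m_t(h(x),a)-m_t(h'(x),a)\big|.$$
Let $\mathfrak R_t$ be the Rademacher complexity (with absolute values) of $\{x\mapsto m_t(f_t^\star(x),g(x)):g\in\mathcal G\}$ on $N_t\ge1$ inputs. We adopt the usual measurability conventions for infinite classes.

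**Theorem 4.** *Suppose that every $\ell_t$ is generalized Bregman, and let $\eta>0$. There is a proper learner that, with probability at least $1-\delta$, has $\mathrm{Exc}_s\le C\,s(\varepsilon_1'',\dots,\varepsilon_T'')$ for all $s\in\mathcal S$, where*
$$\varepsilon_t''=\eta+\sqrt{\frac{\log(T\mathcal N_t(\eta)/\delta)}{n_t}}+\mathfrak R_t+\sqrt{\frac{\log(T/\delta)}{N_t}}.$$

**Remark 1.** For an ordinary Bregman loss on a compact convex subset of $[0,1]^k$, we have $m=\ell$. Suppose that it is $L$-Lipschitz in its first argument, with $L\ge1$, and that each coordinate of $\mathcal H_t$ has pseudo-dimension at most $d_t\ge1$. Fact (F5) gives $\mathcal N_t(\eta)\le(CkL/\eta)^{kd_t}$ for $\eta\le1$. Thus
$$O\Big(\frac{kd_t\log(2kL/\varepsilon)+\log(T/\delta)}{\varepsilon^2}\Big)$$
labels suffice, with no curvature assumption. Theorem 1 of Wegel et al. gives an $\varepsilon^{-4}$ dependence, as Cheng et al. (2026) also note.

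**Improper learners.** An improper learner may output any randomized predictor, and is still compared with $\mathcal G$. Such a learner can discard useless actions. The next theorem shows that the boundary changes in no other way.

**Theorem 5.** *Let all tasks share a loss $\ell$. The following are equivalent.*

*(a) Whenever $p,p'$ share a Bayes action, so do $(1-\theta)p+\theta q$ and $(1-\theta)p'+\theta q$, for every distribution $q$ and every $\theta\in[0,1]$.*

*(b) The loss is generalized Bregman on some closed set of actions that contains a Bayes action for every distribution.*

*If these conditions hold, an improper learner attains the bound of Theorem 1 without the ambiguity term.*

*If they fail, there is $J>0$, depending only on $\ell$, with the following property. For every integer $d\ge3$, there is a two-task problem with $|\mathcal G|\le2^d$, known Bayes predictors, known input distributions and a fixed linear $s$, such that every learner with $n_1\le(d-1)/2$, on some admissible distributions, has*
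$$\Pr(\mathrm{Exc}_s\ge J/4)\ge1-e^{-J^2(d-1)/8}.$$

**Remark 2.** Condition (a) says that two data sources with the same optimal prediction remain interchangeable in every mixture. The contrast that Dalili and Mahdavi draw between mixing models and mixing data therefore decides whether labels can be saved.

## 4 Examples

**Proposition 1.** *For $\rho\le1$, the following bounds hold.*

| Loss | Teacher ambiguity |
|---|---|
| Continuous Bregman divergences and continuous strictly proper scoring rules | $\omega\equiv0$ |
| Zero-one loss; absolute loss on $[0,1]$; hinge loss with actions in $[-1,1]$ | $\rho\le\omega(\rho)\le2\rho$ |
| Expectile loss $(y-a)^2(1-\eta\mathbf 1\{y<a\})$ on $[0,1]$, with $0<\eta<1$ | $\eta\rho/8\le\omega(\rho)\le\eta\rho$ |
| Square loss with labels in $[0,1]$ and actions in $\{0,1/k,\dots,1\}$, $k$ even | $\min\{\rho,1/k\}\le\omega(\rho)\le2\min\{\rho,1/k\}$ |

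**Curvature does not suffice.** The expectile loss is strongly convex and has a Lipschitz derivative. It nevertheless needs $\Theta((d_{\mathcal H}+\eta^2d)/\varepsilon^2)$ labels at high accuracy, so any asymmetry restores the dependence on $\mathcal G$.

**Quantization creates a threshold.** On the grid, $O(d_{\mathcal H}/\varepsilon^2)$ labels suffice when $\varepsilon\ge C/k$, whereas $\Omega(d/\varepsilon^2)$ are necessary when $\varepsilon\le c/k$.

## 5 Conclusion

The split into student–teacher fit and teacher error extends to every continuous loss on compact spaces once a term for teacher ambiguity is added. The resulting bound is the minimax rate of semi-supervised multi-objective learning. The added term vanishes exactly for generalized Bregman losses.

**Limitations and future work.** The matching bounds concern the worst finite classes of given sizes, and particular classes can admit faster rates. For improper learners we determine the boundary, but not the exact rate beyond it. Unbounded losses, including the log loss on the whole simplex, are not covered. The procedure enumerates teachers, and we make no claim of computational efficiency.

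## References

- J. Abernethy and R. Frongillo. A characterization of scoring rules for linear properties. *COLT*, 2012.
- A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan and T. Zrnic. Prediction-powered inference. *Science*, 2023.
- A. Banerjee, X. Guo and H. Wang. On the optimality of conditional expectation as a Bregman predictor. *IEEE Trans. Inf. Theory*, 2005.
- Z. Cheng, Y. Huang, H. Zhu, H. Geng, S. Sojoudi, J. Malik, P. Abbeel and X. Guo. Multi-objective learning for diffusion models: a statistical theory under semi-supervised learning. arXiv:2605.25210, 2026.
- C. Cortes, M. Mohri, J. Gonzalvo and D. Storcheus. Agnostic learning with multiple objectives. *NeurIPS*, 2020.
- S. A. Dalili and M. Mahdavi. Model merging via multi-teacher knowledge distillation. arXiv:2512.21288, 2025.
- B. de Finetti. Sul concetto di media. *Giorn. Ist. Ital. Attuari*, 1931.
- D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
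- K. Fan. Minimax theorems. *PNAS*, 1953.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- T. Heskes. Bias-variance decompositions: the exclusive privilege of Bregman divergences. arXiv:2501.18581, 2025.
- G. Hinton, O. Vinyals and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
- M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Realizable learning is all you need. *COLT*, 2022.
- L. Hu, C. Peale and O. Reingold. Metric entropy duality and the sample complexity of outcome indistinguishability. *ALT*, 2022.
- A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Ann. Statist.*, 2009.
- K. Kuratowski and C. Ryll-Nardzewski. A general theorem on selectors. *Bull. Acad. Polon. Sci.*, 1965.
- Q. Liu and A. Ihler. Distributed estimation, information loss and exponential families. *NeurIPS*, 2014.
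- P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 2002.
- Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
- J. Robins, A. Rotnitzky and L. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.
- L. Savage. Elicitation of personal probabilities and expectations. *JASA*, 1971.
- P. Súkeník and C. Lampert. Generalization in multi-objective machine learning. *Neural Comput. Appl.*, 2024.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- T. Wegel, G. So, J. Park and F. Yang. On the sample complexity of semi-supervised multi-objective learning. arXiv:2508.17152, 2025.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

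## A Theoretical Tools

**(F1) Minimax** (Fan, 1953). Let $F(x,u)$ be continuous and concave in $x$ on a compact convex set, and convex in $u$ on a convex set. Then $\max_x\inf_uF=\inf_u\max_xF$.

**(F2) Median of means.** Take $k\le n$ blocks of size $\lfloor n/k\rfloor$ from $n$ i.i.d. variables of variance at most $\sigma^2$. With probability at least $1-e^{-k/8}$, the median of the block means is within $2\sigma/\sqrt{\lfloor n/k\rfloor}$ of the mean. This follows from Chebyshev's and Hoeffding's inequalities.

**(F3) Hellinger distance** (Tsybakov, 2009). The quantity $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is subadditive over products, and $\mathrm{TV}\le H$. Also $H^2\le\int(dP-dQ)^2/(dP+dQ)=2D^2$.

**(F4) Selection** (Kuratowski and Ryll-Nardzewski, 1965). A correspondence between compact metric spaces with closed graph and nonempty values has a Borel selection.

**(F5) Covers** (Haussler, 1995). For $\eta\le1$, a $[0,1]$-valued class of pseudo-dimension $d$ has empirical $L^1$ covering number at most $e(d+1)(2e/\eta)^d$ at radius $\eta$.

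## B Lemmas and Theorems

### B.1 Proof of Lemma 1

Monotonicity is immediate. For $p,p'\in\mathcal C_b$,
$$r_p(a)-r_{p'}(a)=2\int\Delta_{a,b}\,d\nu .$$
The measure $\nu$ has total mass zero. Centering a bounded function $f$ at the midpoint of its range and applying Cauchy–Schwarz therefore gives
$$2\Big|\int f\,d\nu\Big|\le\operatorname{osc}(f)\,D(p,p').\tag{1}$$
Hence $\omega(\rho)\le B\rho$.

The pair $\bar p\pm\theta\nu$ also lies in $\mathcal C_b$. Its distance and its regret difference are $\theta$ times those of $p,p'$. Thus $\omega(\theta\rho)\ge\theta\omega(\rho)$, so $\omega(\rho)/\rho$ is nonincreasing. ∎

### B.2 Proof of Lemma 2

Fix $(b,a)$ with $\mathcal C_b\ne\emptyset$, and write $\Delta=\Delta_{a,b}$. For continuous $u:\mathcal Y\to\mathbb R$ and $p,p'\in\mathcal C_b$, define
$$F(p,p';u)=\mathbb E_p(\Delta-u)-\mathbb E_{p'}(\Delta-u)+2\rho\operatorname{sd}_{\bar p}(u).$$
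This is convex in $u$. It is continuous and concave in $(p,p')$, since variance is concave in the distribution.

If $D=D(p,p')\le\rho$, then $F(p,p';0)\le\omega(\rho)$. If $D>\rho$, consider the part of $F$ that depends on $u$:
$$-2\int u\,d\nu+2\rho\operatorname{sd}_{\bar p}(u).$$
At $u=d\nu/d\bar p$ it equals $-2D^2+2\rho D<0$. Continuous functions are dense in $L^2(\bar p)$, so it is negative at some continuous $u$. Scaling that $u$ gives $\inf_uF=-\infty$.

By (F1), some continuous $u$ has $F(p,p';u)<w$ for all $p,p'\in\mathcal C_b$. Taking $p=p'$ gives $\operatorname{sd}_p(u)<w/(2\rho)$. Fix $p_0\in\mathcal C_b$, and put $m=r_{p_0}(a)$ and $v=u-\mathbb E_{p_0}u$. The bound on $F$ at $(p,p_0)$ and at $(p_0,p)$ gives
$$|m+\mathbb E_pv-r_p(a)|<w.\tag{2}$$
By Lemma 1, $|\mathbb E_pv|<\omega(1)+w\le2w/\rho$. Together with the bound on the standard deviation, this yields
$$(\mathbb E_pv^2)^{1/2}<3w/\rho.\tag{3}$$
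If $\mathcal C_b$ is empty, take $m=v=0$.

It remains to make the choice measurable. Hold the number $m$ and the function $v$ fixed. The triples $(b',a',p)$ with $p\in\mathcal C_{b'}$ that violate (2), with $a'$ in place of $a$, or violate (3), form a compact set. Its projection to $\mathcal A^2$ is closed and omits $(b,a)$. So the same $(m,v)$ works on a neighborhood of $(b,a)$. Cover $\mathcal A^2$ by finitely many such neighborhoods, and at each point use the first one that contains it. ∎

### B.3 Proof of Lemma 3

Let $e_j$ minimize $\|e_j-E\|_\infty$, and put $\eta=\operatorname{osc}(e_j-E)\le2\|e_j-E\|_\infty$. The selection criterion at $e_j$ is at most $\eta+\zeta$. The same is then true at the selected candidate $\hat e=e_i$. Therefore
$$\tfrac12\operatorname{osc}(e_i-e_j)\le\Lambda_{ij}(e_i)-\Lambda_{ij}(e_j)\le2(\eta+\zeta),$$
and $\operatorname{osc}(\hat e-E)\le5\eta+4\zeta$.

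Since $\inf E=0$, the number $\inf\hat e$ lies between $\inf(\hat e-E)$ and $\sup(\hat e-E)$. Hence $\|\widehat E-E\|_\infty\le\operatorname{osc}(\hat e-E)$. ∎

### B.4 Proof of Theorem 1

Fix a task $t$, and write $n,N,f^\star$ for $n_t,N_t,f_t^\star$. We have $|U|\ge(n+N)/2$ and $|S_2|\ge n/3$. Each of the following four statements fails with probability at most $\delta/(4T)$.

1. For every $g$, the average of $m(f^\star(x),g(x))$ over $U$ is within $C\xi(d',n+N)$ of its mean. This is Hoeffding's inequality with a union bound.

2. The same holds for $\ell_t(y^\circ,g(x))$.

3. For every $g$, the estimate of $\mathbb E\,v(f^\star(X),g(X),Y)$ has error at most $Cw$. Indeed, Lemma 2 bounds the second moment by $9w^2/\rho^2$, and the number of blocks is at most $Cd'$. If there are enough examples, (F2) and a union bound give error $C(w/\rho)\xi(d',n)=Cw$. Otherwise $n\le Cd'$, so $\rho\ge c$, and the estimate zero has error at most $3w/\rho\le Cw$.

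4. Every average over $S_2$ in Step 3 is within $CB_t\xi(d_t',n)$ of its mean. Given $U$ and $S_1$, there are at most $4^{d_t}$ such averages, each of independent variables in $[-B_t,B_t]$. Hoeffding's inequality applies.

Statements 1 and 3, with the bias bound of Lemma 2, give $\|e_{f^\star}-\mathcal E_t\|_\infty\le Cw$. Statements 2 and 4 give
$$|Z_{ij}-\Lambda_{ij}(\mathcal E_t)|\le C\xi(d',n+N)+CB_t\xi(d_t',n).$$
Since $f^\star\in\mathcal G$, we have $\inf\mathcal E_t=0$. Lemma 3 now yields $\|\widehat{\mathcal E}_t-\mathcal E_t\|_\infty\le C\varepsilon_t'$.

With probability at least $1-\delta$, this holds for all tasks. Every $s\in\mathcal S$ is monotone and positively homogeneous, and satisfies $|s(z)-s(z')|\le s(|z-z'|)$. So $s(\widehat{\mathcal E}(g))$ is uniformly within $C\,s(\varepsilon_1',\dots,\varepsilon_T')$ of $s(\mathcal E(g))$. Its minimizer has error at most twice this amount. ∎

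### B.5 Proof of Theorem 2

We use one construction of Assouad type for all three terms. Write $n,N$ for $n_t,N_t$.

**Construction.** Take an integer $k\ge1$, actions $a,a'$, and a law $Q$ for a pair $(S,Y)$, where $S\in\{\pm1\}$ and $Y$ is a label for task $t$. Let $Q^-$ be the law of $(-S,Y)$. Assume that
$$\gamma:=\mathbb E_Q\big[S\,(\ell_t(Y,a)-\ell_t(Y,a'))\big]\in[0,1].$$
Let $\mathcal X=([k]\times\{\pm1\})\cup\{z_1,\dots,z_T\}$. Each task $j\ne t$ is the point mass at $(z_j,y_j^\circ)$.

Task $t$ depends on a vector $\sigma\in\{\pm1\}^k$. With probability $3/4$ it produces $(z_t,y_t^\circ)$. Otherwise it draws $i$ uniformly from $[k]$ and $(S,Y)\sim Q$, and produces the input $(i,\sigma_iS)$ with label $Y$.

Define three kinds of predictor.

- For $\tau\in\{\pm1\}^k$, let $g_\tau(i,\tau_i)=a'$, $g_\tau(i,-\tau_i)=a$, and $g_\tau(z_j)=a_j^+$ for all $j$.
- Let $f_\sigma$ be a Bayes predictor for task $t$ under $\sigma$, with $f_\sigma(z_t)=a_t^+$ and $f_\sigma(z_j)=a_j^-$ for $j\ne t$.
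- Let $f_0(z_j)=a_j^+$ for $j\ne t$, and let $f_0=a_t^-$ elsewhere.

Set $\mathcal H_t=\{f_\sigma\}_\sigma$ and $\mathcal H_j=\{f_0\}$ for $j\ne t$. Let $\mathcal G$ consist of all these predictors.

**Reduction to estimating $\sigma$.** We have
$$s(\mathcal E(g_\tau))=\tfrac12\mathcal E_t(g_\tau)\le\tfrac18,\qquad \mathcal E_t(g_\tau)-\mathcal E_t(g_\sigma)=\frac{\gamma\operatorname{Ham}(\tau,\sigma)}{4k}.$$
Every member of $\mathcal H_t$ has scalarized excess risk at least $1/2$, and $f_0$ has at least $3/8$. These outputs therefore have error at least $1/4$. Put $\hat\sigma=\tau$ if the output is $g_\tau$, and let $\hat\sigma$ be a fixed vector otherwise. In every case,
$$\mathrm{Exc}_s\ge\frac{\gamma\operatorname{Ham}(\hat\sigma,\sigma)}{8k}.$$

**Testing bound.** If $S$ is uniform, the unlabeled data carries no information about $\sigma$, and we may put $n'=n$. For any $Q$, we may instead reveal all labels and put $n'=n+N$. Suppose that
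$$D(Q,Q^-)\le\rho:=\xi(k,2n').$$
By (F3), flipping one coordinate of $\sigma$ changes the law of the data by squared Hellinger distance at most $n'\cdot2\rho^2/(4k)\le1/4$. The total variation distance is then at most $1/2$.

For uniform $\sigma$, each coordinate of $\hat\sigma$ is thus wrong with probability at least $1/4$. The Hamming distance is at most $k$ and has mean at least $k/4$, so it is at least $k/8$ with probability at least $1/7$. Hence some $\sigma$ satisfies
$$\Pr(\mathrm{Exc}_s\ge\gamma/64)\ge1/7.$$

**Teacher ambiguity.** Let $k=d-1$, $n'=n$, and $S$ be uniform. Choose $a,b$ and $p,p'\in\mathcal C_b$ with $D(p,p')\le\rho$ and $r_p(a)-r_{p'}(a)\ge\omega_t(\rho)/2$. Put $a'=b$. Draw $Y$ from $p$ if $S=1$, and from $p'$ otherwise. Then $D(Q,Q^-)=D(p,p')$, and Lemma 1 gives
$$\gamma\ge\omega_t(\rho)/4\ge\omega_t(\xi(d,n))/8.$$
Take $f_\sigma=b$ on $[k]\times\{\pm1\}$. Neither the Bayes predictors nor the input distributions depend on $\sigma$, and $|\mathcal G|\le2^{d-1}+2\le2^d$.

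**Teacher error.** Assume $B_t>0$. Let $k=d_t-2$, $n'=n$, and $S$ be uniform. Choose $a,a',y,y'$ with $\Delta_{a,a'}(y)-\Delta_{a,a'}(y')=B_t$. Given $S$, let $Y=y$ with probability $(1+\rho S)/2$, and $Y=y'$ otherwise. Then $D(Q,Q^-)=\rho$ and
$$\gamma=\rho B_t/2\ge cB_t\xi(d_t,n).$$
Here $|\mathcal H_t|\le2^k$ and $|\mathcal G|\le2^{k+1}+1\le2^d$.

**Estimating the fit.** Let $k=d-1$, $n'=n+N$, $Y\equiv y_t^\circ$ and $\Pr(S=1)=(1+\rho)/2$. Put $a=a_t^-$ and $a'=a_t^+$. Then
$$D(Q,Q^-)=\gamma=\rho\ge\xi(d,n+N)/2.$$
Take $f_\sigma=a_t^+$ on $[k]\times\{\pm1\}$, so that $|\mathcal H_t|=1$ and $|\mathcal G|\le2^d$.

One of the three terms is at least $\varepsilon_t/3$, and the corresponding construction proves the theorem. ∎

### B.6 Proof of Theorem 3

For a generalized Bregman loss, $r_p(a)=\varphi(\mu)-\lambda_a(\mu)$, where $\mu=\mathbb E_p\psi$. Let $p,p'\in\mathcal C_b$ have means $\mu,\mu'$. The affine minorant $\lambda_b$ touches the convex function $\varphi$ at both means, so $\varphi$ is affine between them. Strict convexity forces $\mu=\mu'$. Thus $r_p=r_{p'}$, and $\omega\equiv0$.

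Conversely, suppose that $\omega\equiv0$. Fix $a_0\in\mathcal A$, let $V$ be the space of continuous functions on $\mathcal A$, and set
$$\psi(y)=\ell(y,\cdot)-\ell(y,a_0),\qquad\lambda_a(\mu)=-\mu(a).$$
Since $\min_a\ell(y,a)=0$, we have $\varphi(\psi(y))=\ell(y,a_0)$, which gives the required representation.

Suppose that $\varphi$ is affine between $\mu=\mathbb E_p\psi$ and $\mu'=\mathbb E_{p'}\psi$. Let $b$ be Bayes for $\bar p$. On this segment, $\varphi-\lambda_b$ is affine, nonnegative and zero at the midpoint. It therefore vanishes, and $p,p'\in\mathcal C_b$. Hence $r_p=r_{p'}$, and
$$\mu=r_p-r_p(a_0)=r_{p'}-r_{p'}(a_0)=\mu'.$$
This proves strict convexity.

For the last claim, suppose that $k+2$ labels have affinely independent features. The distributions on these labels form a $(k+1)$-simplex, and they have distinct means. By the first paragraph, they have distinct Bayes actions. The unique Bayes action is continuous in the distribution, because its graph is compact. We obtain a continuous injection from the boundary of the simplex, a $k$-sphere, into $\mathbb R^k$. This contradicts the Borsuk–Ulam theorem. So the features lie in an affine space of dimension at most $k$. ∎

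### B.7 Proof of Corollary 2

When $N_t=0$, Lemma 1 gives $\xi(d,n)\le\varepsilon_t\le5\xi(d,n)$. The first claim follows from Corollary 1.

As $N_t\to\infty$, the third term of $\varepsilon_t$ vanishes. The inequality $\omega(\rho)\le\beta\rho$ then gives the upper bound in the second claim.

For the lower bound, the first term forces $n\ge cB^2d_{\mathcal H}/\varepsilon^2$ once $\varepsilon<cB$. If $\beta>0$, choose $\rho_0\in(0,1)$ such that $\omega(\rho)\ge\beta\rho/2$ for $\rho\le\rho_0$. For $\varepsilon<c\,\omega(\rho_0)$, the second term forces $\xi(d,n)<\rho_0$, and hence $n\ge c\beta^2d/\varepsilon^2$. Finally, $\beta=0$ characterizes generalized Bregman losses by Lemma 1 and Theorem 3. ∎

### B.8 Proof of Theorem 4

Fix a task. The function $m$ is Borel, since its graph over the compact set $\{b:\mathcal C_b\neq\emptyset\}\times\mathcal A$ is compact. Moreover, $\mathcal E_t(g)=\mathbb E\,m(f_t^\star(X),g(X))$.

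Let $U$ be the unlabeled sample. Take an $\eta$-cover $h_1,\dots,h_M$ of $\mathcal H_t$ on $U$ with $M\le\mathcal N_t(\eta)$, and put $e_i(g)=\operatorname{avg}_{x\in U}m(h_i(x),g(x))$. One of the $h_i$ is within $\eta$ of $f_t^\star$. By symmetrization and McDiarmid's inequality, with probability at least $1-\delta/(2T)$,
$$\min_i\|e_i-\mathcal E_t\|_\infty\le\eta+2\mathfrak R_t+\sqrt{\frac{\log(2T/\delta)}{2N_t}}.$$

Let $Z_{ij}$ be the average of $\Delta_{g_{ij}(x),g'_{ij}(x)}(y)$ over the labeled sample, which is independent of $U$. With probability at least $1-\delta/(2T)$, Hoeffding's inequality allows us to take $\zeta=C\sqrt{\log(TM/\delta)/n_t}$ in Lemma 3.

Thus $\|\widehat{\mathcal E}_t-\mathcal E_t\|_\infty\le C\varepsilon_t''$. Conclude as in B.4, minimizing to within $s(\eta,\dots,\eta)$ if no minimizer exists. ∎

### B.9 Proof of Theorem 5

Let $\mathcal A_0$ be the set of actions $a$ such that $r_p(a)=r_{p'}(a)$ whenever $p,p'$ share a Bayes action. This set is closed. Extend $L$ and $\Phi$ homogeneously to finite positive measures.

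**(a) implies (b).** Let $p,p'$ share a Bayes action, and fix a distribution $q$. The functions
$$W(u)=\Phi(p+uq),\qquad\widetilde W(u)=\Phi(p'+uq)$$
are concave and Lipschitz on $[0,\infty)$. Let $u>0$ be a point where both are differentiable. By (a), the measures $p+uq$ and $p'+uq$ have a common Bayes action $a$. It gives each function a supporting line of slope $L_q(a)$, so the two derivatives agree. Hence $W-W(0)=\widetilde W-\widetilde W(0)$. Subtracting $u\Phi(q)$ gives
$$\min_a\{r_p(a)+u\,r_q(a)\}=\min_a\{r_{p'}(a)+u\,r_q(a)\}.$$
Letting $u\to\infty$ and using compactness, we obtain
$$\min_{a:\,r_q(a)=0}r_p(a)=\min_{a:\,r_q(a)=0}r_{p'}(a).$$
Call $q$ *regular* if all its Bayes actions have the same loss function $\ell(\cdot,a)$. The last display shows that the Bayes actions of a regular $q$ lie in $\mathcal A_0$.

Regular distributions are dense. To see this, take any $q_0$, a dense sequence $(y_i)$ in $\mathcal Y$, and independent uniform variables $U_i\in[0,1]$. For $\eta>0$, consider
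$$q=q_0+\eta\sum_{i\ge1}2^{-i}U_i\delta_{y_i}.$$
With the other coordinates fixed, $\Phi(q)$ is concave in $U_i$, and so is almost surely differentiable there. In that case all Bayes actions have the same loss at $y_i$. This holds almost surely for all $i$. By continuity of $\ell$, the normalized $q$ is regular.

Let $\eta\to0$ and take a convergent subsequence of Bayes actions. Its limit is a Bayes action for $q_0$ in $\mathcal A_0$. So restricting the loss to $\mathcal A_0$ preserves regrets, and the restricted loss has zero ambiguity. Theorem 3, whose proof does not use the scaling $\max\ell=1$, gives (b).

**(b) implies (a).** Let $\mathcal A_1$ be the set in (b), and let $p,p'$ share a Bayes action. Then $\Phi(\bar p)=(\Phi(p)+\Phi(p'))/2$. So a Bayes action for $\bar p$ in $\mathcal A_1$ is Bayes for both $p$ and $p'$. By Theorem 3, $r_p=r_{p'}$ on $\mathcal A_1$. A minimizer of $(1-\theta)r_p+\theta r_q$ over $\mathcal A_1$ is therefore Bayes for both mixtures.

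**Upper bound.** Assume (a), so that $\mathcal A_0$ contains a Bayes action for every distribution. Extend the loss linearly to distributions $\pi$ on $\mathcal A_0$. For any action $a$, (F1) gives
$$\max_\pi\inf_p\{L_p(a)-L_p(\pi)\}=\inf_pr_p(a)\ge0.$$
By (F4), there is a Borel map $a\mapsto\pi_a$ with $\tilde\ell(y,a):=\ell(y,\pi_a)\le\ell(y,a)$ for all $y$.

For $p\in\mathcal C_b$, the quantity $m(b,a)=\int r_p\,d\pi_a$ does not depend on $p$. Set it to zero for empty cells. It is Borel, by the compact-graph argument of B.8 and the measurability of $a\mapsto\pi_a$.

Run the procedure with $\tilde\ell$, this $m$, and $v=0$. Let $\widetilde{\mathcal E}_t(g)$ be the excess risk of $x\mapsto\pi_{g(x)}$. We have $0\le\widetilde{\mathcal E}_t\le\mathcal E_t$, so $\inf_{\mathcal G}\widetilde{\mathcal E}_t=0$. Averaging actions does not increase $B$. The proof in B.4 therefore applies to $\widetilde{\mathcal E}$, with no bias and no residual. Since $\widetilde{\mathcal E}\le\mathcal E$, the output $x\mapsto\pi_{\hat g_s(x)}$ has the stated guarantee.

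**Lower bound.** If (a) fails, there are $p,p'\in\mathcal C_b$, a distribution $q$ and a weight $\theta$ such that
$$P_+=(1-\theta)p+\theta q\qquad\text{and}\qquad P_-=(1-\theta)p'+\theta q$$
have no common Bayes action. By compactness,
$$J:=\min_a\tfrac12\big(r_{P_+}(a)+r_{P_-}(a)\big)>0.$$

Let $k=d-1$, and let both tasks have uniform inputs on $[k]$. For task 1, the label law at $i$ is $p$ if $\sigma_i=+1$, and $p'$ otherwise. For task 2 it is always $q$. Each task has a constant Bayes predictor that does not depend on $\sigma$, and we let $\mathcal H_1,\mathcal H_2$ be these singletons.

Let $a_\pm$ be Bayes for $P_\pm$. Let $\mathcal G$ consist of $\{a_+,a_-\}^k$ and the two constant predictors, so that $|\mathcal G|\le2^d$. Take the linear scalarization with weights $(1-\theta,\theta)$. The class $\mathcal G$ contains a pointwise minimizer, so any output $\hat g$, possibly randomized, has
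$$\mathrm{Exc}_s=\frac1k\sum_{i=1}^kr_{P_{\sigma_i}}(\hat g(i)).$$

Draw $\sigma$ uniformly, and condition on the data and the learner's randomness. At least $k/2$ inputs have no label from task 1, and their signs remain independent and uniform. Each corresponding summand lies in $[0,1]$ and has mean at least $J$. By Hoeffding's inequality, their sum is at least $Jk/4$ with probability at least $1-e^{-J^2k/8}$. The other summands are nonnegative. Some fixed $\sigma$ therefore satisfies the claimed bound. ∎

### B.10 Proof of Proposition 1

**First row.** Bregman divergences are covered by Theorem 3. For a strictly proper scoring rule, the actions are distributions and $\mathcal C_b=\{b\}$.

**Second row.** Take two distinct labels $b,a$, namely $1$ and $0$ for the absolute loss. The action $b$ is Bayes for both $\delta_b$ and $(\delta_b+\delta_a)/2$. The normalized regret of $a$ is $1$ under the first distribution and $0$ under the second. So $\omega(1)=1$, and Lemma 1 gives both bounds.

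**Third row.** The function $L_p$ is convex and continuously differentiable, with $L_p'(0)\le0\le L_p'(1)$. Hence $p\in\mathcal C_b$ exactly when $L_p'(b)=0$. For such $p$, Taylor's formula gives $r_p(a)=\mathbb E_pR(Y)$, where
$$R(y)=\int_b^a(a-z)\,\partial_z^2\ell(y,z)\,dz .$$
The second derivative equals $2$ or $2-2\eta$ almost everywhere, so $\operatorname{osc}(R)\le\eta$. Inequality (1) gives the upper bound.

For the lower bound, take
$$p=\delta_{1/2},\qquad p'=\frac{\delta_0+(1-\eta)\delta_1}{2-\eta}.$$
Both lie in $\mathcal C_{1/2}$, and $r_p(0)-r_{p'}(0)=\eta/(4(2-\eta))\ge\eta/8$. Now apply Lemma 1.

**Fourth row.** If $p,p'\in\mathcal C_b$ have means $\mu,\mu'$, then
$$r_p(a)-r_{p'}(a)=2(b-a)(\mu-\mu').$$
Both means are within $1/(2k)$ of $b$, and $|\mu-\mu'|\le D(p,p')$ by (1). This gives the upper bound.

For the lower bound, take $b=1/2$, $a=0$, and Bernoulli laws with means $(1\pm\theta)/2$, where $\theta=\min\{\rho,1/k\}$. Both laws lie in $\mathcal C_{1/2}$, and their distance and regret difference both equal $\theta$. ∎
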